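# Optimal Design Measures on Binary Design Points under Asymmetric Errors: A Complete Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**: Under second-order least squares estimation, the information matrix depends on an asymmetry parameter $t\in[0,1)$. For binary design points, *D*- and *A*-optimal design measures have been known analytically only on part of this range. We solve the problem for every $t$, every dimension $q\ge3$ and all of Kiefer's criteria. A measure optimal under all orthogonally invariant criteria at once is shown to exist if and only if $t$ is at least an explicit threshold. We also find the exact maximin efficiency when neither $t$ nor the criterion is known, and a sharp lower bound on the support size beyond the threshold.

## 1. Introduction

When the errors in a regression model are skewed, second-order least squares (SLS) estimation improves asymptotically on ordinary least squares (Wang and Leblanc, 2008). The associated design problem, formulated by Gao and Zhou (2014), involves a parameter $t\in[0,1)$ which vanishes for symmetric errors. Bose and Mukerjee (2015) gave equivalence theorems for it and applied them to binary design points of dimension $q$, the setting of spring balance weighing. They settled $q=2$ under the *D*- and *A*-criteria. For $q\ge3$, their Theorems 2 and 3 show that three particular measures are *D*- or *A*-optimal exactly when $t$ does not exceed certain bounds. Larger $t$ was treated numerically, for $q\le10$ and $t\le0.9$.

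Later work on SLS designs includes Gao and Zhou (2017) on polynomial and trigonometric models, Yin and Zhou (2017) on invariance and algorithms, Huda and Mukerjee (2018) on binary points with a single string of ones, and Yeh and Zhou (2021) on equivalence theorems and support sizes. Zabolotnii (2026) gives a recent review. To our knowledge, the range left open by Bose and Mukerjee has remained open. More is known for $t=0$, where Huda and Mukerjee (1988) treated the *D*- and *A*-criteria, Cheng (1987) treated Kiefer's criteria, and Filová and Harman (2012) found criterion-robust designs.

This paper removes the restriction on $t$ and the restriction to two criteria. Section 2 reduces the problem to two moments. Section 3.1 contains the main results, Theorems 1 and 2, which give the optimal measures for all $t$. Section 3.2 deals with unknown $t$. Section 3.3 shows that beyond the threshold, apart from finitely many $t$, at least $q+4$ support points are needed, and determines when this many suffice. All proofs are in the appendix.

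## 2. Approximate theory

Let $q\ge3$, let $\Omega$ be the set of nonnull binary $q\times1$ vectors, and let $\Omega_j$ consist of those with $j$ ones. An observation at $x\in\Omega$ has mean $x^T\theta$. For a design measure $p$ with masses $p_x$, put

$$G(p)=\sum_x p_xxx^T,\qquad g(p)=\sum_x p_xx,\qquad H(p)=G(p)-t\,g(p)g(p)^T. \tag{1}$$

Here $t=\mu_3^2/\{\mu_2(\mu_4-\mu_2^2)\}$, where the $\mu_j$ are the central moments of the errors. The asymptotic covariance matrix of the SLS estimator is proportional to $H(p)^{-1}$ (Gao and Zhou, 2014). As the points are binary, $g(p)$ is the diagonal of $G(p)$. Thus $G(p)$ determines $H(p)$. We write $I$ and $J$ for the identity and all-ones matrices of order $q$.

A *criterion* is a nonnegative, concave, positively homogeneous, upper semicontinuous and orthogonally invariant function $\phi$ on the nonnegative definite matrices, with $\phi(I)>0$. Such a function is nondecreasing in the Loewner order. A measure is $\phi$-optimal if it maximizes $\phi(H(p))$, and *universally optimal* if it does so for every criterion. Kiefer's criteria are

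$$\phi_\rho(H)=(q^{-1}\operatorname{tr}H^\rho)^{1/\rho},\qquad -\infty\le\rho\le1,$$

defined by continuity where necessary. The values $\rho=1,0,-1,-\infty$ give the trace, *D*-, *A*- and *E*-criteria. The sum $S_r(H)$ of the $r$ smallest eigenvalues is also a criterion.

The first lemma is the standard weak majorization property of increasing Schur-concave functions (Marshall and Olkin, 1979, Ch. 3). See Harman (2004) for its use in bounding efficiencies.

**Lemma 1**. *Let $A,B$ be nonnegative definite and $e>0$. If $S_r(A)\ge eS_r(B)$ for $1\le r\le q$, then $\phi(A)\ge e\phi(B)$ for every criterion $\phi$.*

Call a measure *symmetric* if it is uniform within each $\Omega_j$, and let $\bar p$ be the average of $p$ over all permutations of the coordinates.

**Lemma 2**. (a) *For every criterion, $\phi(H(\bar p))\ge\phi(H(p))$.*

(b) *Let $p$ be symmetric, and let the number of ones have mean $a$ and variance $v$ under $p$. Then $H(p)=\alpha_p(I-J/q)+\beta_pJ/q$, where*

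$$\alpha_p=\frac{a(q-a)-v}{q(q-1)},\qquad \beta_p=\frac{v+(1-t)a^2}{q}, \tag{2}$$

*and its trace is $\tau(a)=a-ta^2/q$.*

(c) *If $-\infty<\rho<1$ and $p$ is $\phi_\rho$-optimal, then $p'$ is $\phi_\rho$-optimal if and only if $G(p')=G(p)$.*

We use the family of measures that solves the case $t=0$ (Cheng, 1987; Filová and Harman, 2012). For an integer $j$ with $1\le j\le a\le j+1\le q$, let $p[a]$ be the symmetric measure with total mass $j+1-a$ on $\Omega_j$ and $a-j$ on $\Omega_{j+1}$. Its eigenvalues (2) are

$$\alpha(a)=\frac{j(j+1)-(2j+1-q)a}{q(q-1)},\qquad \beta(a)=\frac{(2j+1)a-j(j+1)-ta^2}{q}. \tag{3}$$

Throughout, let

$$m=\lfloor q/2\rfloor,\qquad k=\lceil q/2\rceil,\qquad t^*=\frac{2m+1}{2m+2},\qquad a^*=\frac{q}{2t^*}.$$

Thus $a^*=k$ for odd $q$, and $a^*=m+m/(q+1)$ for even $q$. In the notation of Bose and Mukerjee, $p[a^*]$ is $p_{\rm odd}$ or $p_{\rm ev1}$, respectively, and for even $q$, $p[m]$ is $p_{\rm ev2}$.

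**Lemma 3**. $G(p[a^*])=(I+J)/(4t^*)$.

## 3. Binary design points

### 3.1 Analytical results

We start with large $t$. Let $p^\circ$ be the uniform measure on the $q+1$ points of $\Omega_1\cup\Omega_q$. For $t^*\le t\le1$, define

$$p_t^*=(1-\varepsilon_t)\,p[a^*]+\varepsilon_t\,p^\circ,\qquad \varepsilon_t=\frac{(q+1)(t-t^*)}{t(q+1-4t^*)}. \tag{4}$$

**Theorem 1**. *Let $t^*\le t<1$. Then*

(a) *$H(p_t^*)=I/(4t)$, and $p_t^*$ is universally optimal;*

(b) *for each $-\infty<\rho<1$, a measure $p$ is $\phi_\rho$-optimal if and only if*

$$G(p)=(I+J)/(4t). \tag{5}$$

In this range, therefore, every *D*- or *A*-optimal measure is universally optimal. This explains the agreement of the *D*- and *A*-optimal measures which Bose and Mukerjee observed numerically for odd $q$. For $q=3$ and $t=0.8$, (4) puts masses $1/16$, $1/4$ and $1/16$ on each point of $\Omega_1$, $\Omega_2$ and $\Omega_3$, as in their Table 4.

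Condition (5) says that $tp$, supplemented by mass $1-t$ at the null vector, is a distribution of pairwise independent fair bits. Accordingly, $1-t^*$ is the known maximum probability of a single point under such a distribution; see Boros and Prékopa (1989) and Benjamini, Gurel-Gurevich and Peled (2012, Proposition 25).

For $t<t^*$, the answer depends on the criterion. Put $a_U=\min\{q,q/(2t)\}$, with $a_U=q$ at $t=0$, and

$$a_L=\begin{cases}\dfrac{q(q+2)}{2[q+\{q^2-t(q-1)(q+2)\}^{1/2}]}, & \text{if $q$ is even and } t>\dfrac{q-2}{q-1},\\[2ex] k,&\text{otherwise.}\end{cases}$$

**Theorem 2**. *Let $0\le t<t^*$. Then $k\le a_L\le a^*<a_U$, and the following hold.*

(a) *For every measure $p$, there is an $a\in[a_L,a_U]$ such that $p[a]$ is at least as good as $p$ under all criteria simultaneously. The measure $p[a_L]$ is E-optimal and $p[a_U]$ is trace-optimal.*

(b) *For $-\infty<\rho<1$, there is a smallest $a\in[k,a_U)$, say $a_\rho$, with*

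$$\left\{\frac{\beta(a)}{\alpha(a)}\right\}^{1-\rho}\ \ge\ 1+\frac{q-2ta}{2\lfloor a\rfloor+1-q}. \tag{6}$$

*A measure $p$ is $\phi_\rho$-optimal if and only if $G(p)=G(p[a_\rho])$.*

(c) *Every $a\in(a_L,a_U)$ equals $a_\rho$ for some $\rho$. Hence no smaller closed interval will serve in* (a), *and no universally optimal measure exists.*

We next specialize to the *D*- and *A*-criteria. Let

$$t_2=1-\frac{q+\{q^2+4(q-1)^2\}^{1/2}}{2(q-1)^2}.$$

**Corollary 1**. (a) *A D-optimal measure is $p[a^*]$ for $t\le t^*$, and $p_t^*$ for $t\ge t^*$.*

(b) *For odd $q$, the same measures are $\phi_\rho$-optimal for every $-\infty\le\rho\le0$.*

(c) *For $q=2m$, an A-optimal measure is $p[m]$ for $t\le t_2$, $p[m+u]$ for $t_2<t<t^*$, and $p_t^*$ for $t\ge t^*$. Here $u$ is the unique root in $(0,m/(q+1))$ of*

$$(q-1)^2\{u(1-u)+(1-t)(m+u)^2\}^2=(m^2-u)^2\{q+1-2t(m+u)\}. \tag{7}$$

The optimality results in Theorems 2 and 3 of Bose and Mukerjee are the first case of each part, with $\rho=-1$ in (b). For $q=4$ and $t=0.8$, (7) gives $u\approx0.359$, in agreement with the masses $0.1068$ and $0.0898$ in their Table 3.

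### 3.2 Robustness results

In practice $t$ may be unknown. By (2), a measure on a single $\Omega_j$, such as $p_{\rm odd}$ or $p_{\rm ev2}$, has $\beta_p\to0$ as $t\to1$. By Theorem 1, its *D*-, *A*- and *E*-efficiencies then tend to zero. We ask what efficiency can be guaranteed over the whole range of $t$. Define

$$\operatorname{eff}(p;\phi,t)=\frac{\phi(H(p))}{\max_{p'}\phi(H(p'))},\qquad c=\frac{2k}{2k-1},\qquad \kappa=\frac{1+(q-1)c}{q},\qquad e_q=1-\frac\kappa4.$$

Thus $e_q=3/4-1/(4q)$ for even $q$, and $e_q=3/4-(q-1)/(4q^2)$ for odd $q$.

**Theorem 3**. (a) *With the infimum taken over all criteria and all $t\in[0,1)$,*

$$\max_p\ \inf_{\phi,\,t}\ \operatorname{eff}(p;\phi,t)=e_q.$$

*The maximum is attained by any symmetric measure under which the number of ones has mean $qe_q$ and variance $qe_q/4$, and such measures exist.*

(b) *The measure $p_1^*$ has $\phi_\rho$-efficiency at least $1/c$ for all $-\infty\le\rho\le0$ and $t\in[0,1)$. For every measure, the infimum of the E-efficiency over $t$ is at most $1/\kappa$.*

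Note that $1/c\ge1-1/q$, and that the two bounds in (b) differ by less than $q^{-2}$. So $p_1^*$ is a nearly best choice when $t$ is unknown and the *D*-, *A*- and *E*-criteria are all of interest.

Table 1. *The threshold $t^*$ and the efficiencies in Theorem 3*

| $q$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $t^*$ | 0.750 | 0.833 | 0.833 | 0.875 | 0.875 | 0.900 | 0.900 | 0.917 |
| $e_q$ | 0.694 | 0.688 | 0.710 | 0.708 | 0.719 | 0.719 | 0.725 | 0.725 |
| $1/c$ | 0.750 | 0.750 | 0.833 | 0.833 | 0.875 | 0.875 | 0.900 | 0.900 |
| $1/\kappa$ | 0.818 | 0.800 | 0.862 | 0.857 | 0.891 | 0.889 | 0.910 | 0.909 |

### 3.3 Minimizing the support size

In (4), $p[a^*]$ can be replaced by any measure with the same $G$, for instance those which Bose and Mukerjee obtain from balanced incomplete block designs for odd $q$. Passing beyond $t^*$ thus costs at most $q+1$ further points. Often four are enough.

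For $t^*\le t<1$, let $N(q,t)$ be the least support size of a measure satisfying (5). By Theorem 1, this is the least support size of a *D*-optimal, *A*-optimal or universally optimal measure.

Four rows of a Hadamard matrix form a *closed quadruple* if their entrywise product is constant. Call $w$ a *closed order* if some Hadamard matrix of order $w$ has a closed quadruple. A closed order is 4 or a multiple of 8, and $w\ge4$ is a closed order whenever a Hadamard matrix of order $w/2$ exists (Orrick, 2008, Proposition 3.1 and Section 3.4).

**Theorem 4**. (a) *If $w$ is a closed order with $q+1\le w<4(q+1)/3$, then $N(q,t)\le w+3$ for $1-1/w\le t<1$.*

(b) *For each $q$, there is a finite set $T_q$ of rational numbers such that, for every $t\in[t^*,1)\setminus T_q$,*

$$N(q,t)\ge q+4,$$

*with equality if and only if $q+1$ is a closed order. If $q+2$ is a closed order, then $N(q,t)=q+5$ for these $t$.*

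Given the relevant Hadamard matrices, this determines $N(q,t)$ outside $T_q$ for $q\equiv6,7\pmod 8$. We do not determine it in general for the other residues.

**Example 1**. Let $q=7$ and $t=0.9$. The construction in the proof of part (a) gives the following masses.

| Mass on each point | Design points |
|---|---|
| $5/36$ | 0001111, 1011010, 0111100, 1101001 |
| $4/36$ | 1010101, 0110011, 1100110 |
| $1/36$ | 1000100, 0100010, 0010001, 1110111 |

This measure is universally optimal, has 11 support points and can be realized exactly with 36 observations. The numerical solution in Table 4 of Bose and Mukerjee has 119 support points. □

## Appendix: Proofs

***Proof of Lemma 2.*** For a mixture $p=\sum_i\lambda_ip_i$ of measures, (1) gives

$$H(p)=\sum_i\lambda_iH(p_i)+t\sum_i\lambda_i\{g(p_i)-g(p)\}\{g(p_i)-g(p)\}^T; \tag{A.1}$$

compare Bose and Mukerjee (2015, (A.1)).

(a) Apply (A.1) to the permuted copies of $p$, and use the monotonicity, concavity and invariance of $\phi$.

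(b) By symmetry, $H(p)$ is a linear combination of $I$ and $J$, and each entry of $g(p)$ is $a/q$. The trace of $H(p)$ is $a-ta^2/q$, and the sum of its entries is $v+(1-t)a^2$. These two quantities yield (2).

(c) Sufficiency holds because $G$ determines $H$. For necessity, maximizing $\phi_\rho$ amounts to maximizing $\rho^{-1}\operatorname{tr}H^\rho$, or $\log\det H$ if $\rho=0$. This function is strictly concave and strictly increasing where it is finite, and its maximum is finite. Apply (A.1) to $(p+p')/2$, with $p$ and $p'$ optimal. Strict concavity forces $H(p)=H(p')$. Strict monotonicity then forces $t=0$ or $g(p)=g(p')$. In either case $G(p)=G(p')$. □

***Proof of Lemma 3.*** Both matrices are linear combinations of $I$ and $J$ with diagonal entries $a^*/q=1/(2t^*)$. As $m\le a^*\le m+1$, the entries of $G(p[a^*])$ sum to $(2m+1)a^*-m(m+1)=k(m+1)$. This equals $q(q+1)/(4t^*)$, because $q(q+1)=2k(2m+1)$. □

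***Proof of Theorem 1.*** For $t^*\le t\le1$ we have $4t\le q+1$, and so $0\le\varepsilon_t\le1$. Since $G(p^\circ)=(I+J)/(q+1)$, Lemma 3 gives

$$G(p_t^*)=\left(\frac{1-\varepsilon_t}{4t^*}+\frac{\varepsilon_t}{q+1}\right)(I+J)=\frac{I+J}{4t}.$$

Each entry of $g(p_t^*)$ is therefore $1/(2t)$, and $H(p_t^*)=I/(4t)$.

For any measure $p$, the $i$th diagonal entry of $H(p)$ is $g_i-tg_i^2\le1/(4t)$, where $g_i$ is the $i$th entry of $g(p)$. Hence

$$S_r(H(p))\le (r/q)\operatorname{tr}H(p)\le r/(4t),\qquad 1\le r\le q.$$

Lemma 1 now gives (a); this last step is the maximum trace argument of Kiefer (1975). Part (b) follows from Lemma 2(c). □

The proofs of Theorems 2 and 3 require two further lemmas.

**Lemma A.1**. *For a symmetric measure $p$ with mean number of ones $a$, and $1\le r\le q-1$,*

$$S_r(H(p))\le r\min\{\alpha(a),\ \alpha(k),\ \tau(a)/q\}.$$

*Also, $\alpha(k)=c/4$.*

*Proof.* Clearly $S_r\le r\alpha_p$ and $S_r\le r\tau(a)/q$. Let $K$ be the number of ones, and choose an integer $j$ with $j\le a\le j+1$. The inequality $E\{(K-j)(K-j-1)\}\ge0$ shows that $p[a]$ has the least variance among measures with mean $a$. So $\alpha_p\le\alpha(a)$. Finally,

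$$\alpha_p=\frac{E\{K(q-K)\}}{q(q-1)}\le\frac{k(q-k)}{q(q-1)}=\alpha(k)=\frac c4.\qquad □$$

Write $R(a)=\beta(a)/\alpha(a)$, and let $W(a)$ be the right side of (6).

**Lemma A.2**. *Let $0\le t<t^*$.*

(i) *The function $\alpha$ strictly decreases on $[k,q]$. The function $\tau$ strictly increases on $[1,a_U]$, and its maximum over $[1,q]$ is at $a_U$.*

(ii) *On $[k,a_U)$, $\beta$ and $R$ are positive, continuous and strictly increasing, while $W$ is right-continuous, nonincreasing and greater than 1.*

(iii) *We have $k\le a^*<a_U$ and $R(a^*)=1+q-2ta^*>1$.*

(iv) *The number $a_L$ is the smallest $a\in[k,a_U)$ with $R(a)\ge1$. In particular, $a_L\le a^*$, and either $a_L=k$ or $R(a_L)=1$.*

*Proof.* Part (i) follows from (3) and the definition of $\tau$, since $2j+1-q>0$ for $j\ge k$.

For (ii), note that $\alpha(a)>0$ for $a<q$, that $\beta(a)>0$ by (2), and that $\beta=\tau-(q-1)\alpha$. The fraction in $W$ has a positive nonincreasing numerator and a positive, nondecreasing, right-continuous denominator.

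For (iii), $a^*<a_U$ because $t^*>\max(t,1/2)$. By Lemma 3,

$$H(p[a^*])=\{I+(1-t/t^*)J\}/(4t^*), \tag{A.2}$$

which gives the value of $R(a^*)$.

For odd $q$, (iv) follows from (iii), as $a^*=k$. For even $q$, we have $R(k)=(1-t)(q-1)$, which is at least 1 exactly when $t\le(q-2)/(q-1)$. For larger $t$, the difference $\beta-\alpha$ passes from negative to positive in $(m,a^*)$. On this interval, (3) gives

$$q(q-1)\{\beta(a)-\alpha(a)\}=-t(q-1)a^2+q^2a-q^2(q+2)/4.$$

The crossing is at the smaller root of this quadratic, which is the stated $a_L$. □

***Proof of Theorem 2.*** The initial inequalities are in Lemma A.2.

(a) By Lemma 2(a), we may take $p$ symmetric, with mean $a$. Let $a'$ be the point of $[a_L,a_U]$ nearest to $a$. Lemma A.2 and continuity give $\beta(a')\ge\alpha(a')$. Hence

$$S_r(H(p[a']))=r\alpha(a')\quad(r<q),\qquad S_q(H(p[a']))=\tau(a')\ge\tau(a).$$

If $a\ge a_L$, then $k\le a'\le a$, so $\alpha(a')\ge\alpha(a)$. If $a<a_L$, then $a'=a_L$. In that case Lemma A.2(iv) shows that either $\alpha(a')=\alpha(k)$ or $\alpha(a')=\tau(a')/q\ge\tau(a)/q$.

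In every case, Lemma A.1 gives $S_r(H(p[a']))\ge S_r(H(p))$ for all $r$, and Lemma 1 applies. Over $[a_L,a_U]$, the least eigenvalue $\alpha$ is largest at $a_L$ and the trace is largest at $a_U$. This proves the remaining assertions.

(b) By Lemma A.2(ii), $W-R^{1-\rho}$ is strictly decreasing and right-continuous on $[k,a_U)$. It is negative near $a_U$. Indeed, if $a_U=q$ then $R\to\infty$ there, while if $a_U<q$ then $W\to1$ and $R$ eventually exceeds $R(a^*)>1$. Thus $a_\rho$ exists.

Put $F=\{(q-1)\alpha^\rho+\beta^\rho\}/\rho$, or $F=(q-1)\log\alpha+\log\beta$ if $\rho=0$. At a noninteger $a\in(k,a_U)$, with $j=\lfloor a\rfloor$, (3) yields

$$F'(a)=q^{-1}(2j+1-q)\,\beta(a)^{\rho-1}\{W(a)-R(a)^{1-\rho}\}.$$

So the continuous function $\phi_\rho(H(p[a]))$ increases on $[k,a_\rho]$ and decreases on $[a_\rho,a_U]$. By (a), $p[a_\rho]$ is optimal among all measures. Lemma 2(c) completes the proof of (b).

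(c) For $a\in(a_L,a_U)$, both $R(a)$ and $W(a)$ exceed 1. Taking $\rho=1-\log W(a)/\log R(a)$ gives equality in (6), so $a_\rho=a$. Distinct values of $a$ give distinct matrices $G(p[a])$, since the trace of this matrix is $a$. The conclusions now follow from (b). □

***Proof of Corollary 1.*** By Theorem 1, and since $p^*_{t^*}=p[a^*]$, we need only consider $t<t^*$.

For odd $q$, we have $a^*=a_L=k$, and for every finite $\rho\le0$,

$$W(k)=1+(q-2ta^*)/2<R(k)\le R(k)^{1-\rho}.$$

Hence $a_\rho=a^*$. For even $q$, $\lfloor a^*\rfloor=m$, so $W(a^*)=R(a^*)$ and $a_0=a^*$. This proves (a) and (b).

For (c), inequality (6) with $\rho=-1$ and $a=m$ reads $(q-1)^2(1-t)^2\ge1+q(1-t)$, that is, $t\le t_2$. If it fails, then the continuous, strictly increasing function $R^2-W$ on $[m,a^*]$ is negative at $m$ and positive at $a^*$. Its unique zero is $a_{-1}$. Writing $a=m+u$, we have

$$R(a)=\frac{(q-1)\{u(1-u)+(1-t)(m+u)^2\}}{m^2-u},\qquad W(a)=q+1-2t(m+u),$$

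and (7) follows. □

***Proof of Theorem 3.*** We first prove the two upper bounds. By Lemma 2(a), it is enough to consider a symmetric $p$, with mean $a$ and variance $v$.

Suppose its *E*-efficiency is at least $e'$ for all $t$. The optimal least eigenvalue is $c/4$ at $t=0$, by Theorem 2(a), and $1/(4t)$ for $t\ge t^*$. Taking $t=0$ and then $t\to1$ in (2), we get $\alpha_p\ge e'c/4$ and $v/q\ge e'/4$. Therefore

$$\frac aq\left(1-\frac aq\right)=\frac{(q-1)\alpha_p+v/q}{q}\ge\frac{e'\kappa}{4}. \tag{A.3}$$

The left side is at most $1/4$, so $e'\le1/\kappa$, as claimed in (b).

Now write $e=e_q$ and note that $2/3<e<3/4$. Suppose all efficiencies of $p$ are at least $e'>e$. The trace criterion at $t=0$ gives $a/q\ge e'>1/2$. The left side of (A.3) is then at most $e'(1-e')<e'(1-e)=e'\kappa/4$, a contradiction.

To attain the bound in (a), put $a=qe$, so that $a\ge2$ and $q-a\ge3/4$. The variance under $p[a]$ is at most $1/4$. The symmetric measure on $\Omega_1\cup\Omega_q$ with mean $a$ has variance $(a-1)(q-a)\ge3a/8$. Some mixture of the two therefore has variance $a/4$.

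For any symmetric $p$ with this mean and variance, (2) gives

$$\alpha_p=ec/4,\qquad \beta_p=e/4+(1-t)qe^2.$$

If $t\ge1/2$, then $4qet\ge1$, whence $\beta_p\ge e/(4t)$. If $t<1/2$, then $\beta_p\ge e/2\ge ec/4$, since $\beta_p$ decreases in $t$. Thus every eigenvalue of $H(p)$ is at least $(e/4)\min(c,1/t)$, where $1/0=\infty$. By Lemmas 2(a) and A.1, no measure has $S_r>(r/4)\min(c,1/t)$ for $r<q$. So the $S_r$-efficiency of $p$ is at least $e$ for $r<q$.

It remains to consider the trace, which equals $qe(1-te)$. For $t\le1/2$ the largest possible trace is $q(1-t)$, so the efficiency is at least $e$. For $t\ge1/2$ it is $q/(4t)$, and we need $4t(1-te)\ge1$. This holds at $t=1/2$ and at $t=1$, and hence in between by concavity. Lemma 1 now proves (a).

For the lower bound in (b), $G(p_1^*)=(I+J)/4$ gives $H(p_1^*)=\{I+(1-t)J\}/4$. Note that $1/t^*\le c$. If $t\ge t^*$, then $cH(p_1^*)-I/(4t)$ is nonnegative definite, which suffices.

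If $t<t^*$ and $\rho\le0$, there is an optimal $p[a]$ with $k\le a\le a^*$. This is because $a_L\le a^*$ and, for finite $\rho$, $R(a^*)^{1-\rho}\ge R(a^*)\ge W(a^*)$. By Lemma A.2 and (A.2),

$$\alpha(a)\le c/4,\qquad \beta(a)\le\beta(a^*)\le c\{1+q(1-t)\}/4.$$

So $cH(p_1^*)-H(p[a])$ is nonnegative definite, and the bound follows. □

***Proof of Theorem 4.*** (a) Take a Hadamard matrix of order $w$ whose first four rows form a closed quadruple. Negating rows and columns preserves this property, so we may assume that the first row and first column consist of $+1$'s. Delete the first column, and replace $+1$ by 0 and $-1$ by 1. The rows give binary vectors $y_1=0,y_2,\dots,y_w$. Each of $y_2,\dots,y_w$ has $w/2$ ones, and $\sum_i y_iy_i^T$ has diagonal entries $w/2$ and off-diagonal entries $w/4$.

In every coordinate, an even number of $y_2,y_3,y_4$ equal 1. Hence

$$y_2=z_1+z_2,\qquad y_3=z_1+z_3,\qquad y_4=z_2+z_3,$$

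where $z_1,z_2,z_3$ are binary vectors with disjoint supports, each of size $w/4$. With $z_4=z_1+z_2+z_3$, expansion gives

$$\sum_{i=2}^4y_iy_i^T=\sum_{i=1}^4z_iz_i^T. \tag{A.4}$$

This is a form of the familiar relation among the seven cuts of a four-point set (Deza and Laurent, 1997).

Let $\delta=wt-w+1\in[0,1)$. Assign mass $1/(wt)$ to each of $y_5,\dots,y_w$, mass $(1-\delta)/(wt)$ to each of $y_2,y_3,y_4$, and mass $\delta/(wt)$ to each of $z_1,\dots,z_4$. These $w+3$ masses sum to 1. Retain only the first $q$ coordinates. Fewer than $w/4$ coordinates are deleted, so no vector becomes null. By (A.4), the resulting measure satisfies (5).

(b) If a measure with support $x_1,\dots,x_N$ satisfies (5), then the numbers $\omega_i=4tp_{x_i}>0$ satisfy

$$\sum_{i=1}^N\omega_ix_ix_i^T=I+J,\qquad \sum_{i=1}^N\omega_i=4t. \tag{A.5}$$

When the matrices $x_ix_i^T$ are linearly independent, the first equation determines the $\omega_i$, and they are rational. There are finitely many supports, so the values of $t$ arising in this way form a finite set $T_q$ of rationals.

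Let $t\notin T_q$, and take a measure satisfying (5) with $N=N(q,t)$. After relabelling, there is a relation

$$\sum_{i=1}^sd_ix_ix_i^T=0$$

with $s\ge1$ and all $d_i\ne0$. Necessarily $\sum_i d_i\ne0$. Otherwise we could add a multiple of $(d_i)$ to $(\omega_i)$ so as to remove a support point while preserving (A.5) and nonnegativity. The diagonal of the relation gives $\sum_i d_ix_i=0$.

Let $U$ be the span of $x_1,\dots,x_s$, let $r=\dim U$, and let $V\subseteq\mathbb R^s$ be the row space of the matrix $(x_1,\dots,x_s)$. Consider the nondegenerate bilinear form on $\mathbb R^s$ with matrix $\operatorname{diag}(d_1,\dots,d_s)$. Under this form, $V$ is orthogonal to itself and to the all-ones vector. That vector is not orthogonal to itself, so it lies outside $V$. Hence

$$s-r=\dim V^\perp\ge r+1.$$

Some $r$ coordinates determine each vector of $U$, so $s\le2^r-1$. From $2r+1\le2^r-1$ we obtain $r\ge3$. Since the support spans $\mathbb R^q$,

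$$N\ge s+q-r\ge q+r+1\ge q+4.$$

Suppose now that $N=q+4$. Then $r=3$ and $s=7$, so $x_1,\dots,x_7$ exhibit all nonnull binary patterns in the three determining coordinates. Every other coordinate is a linear form in these three with only binary values on $\{0,1\}^3$. It is therefore zero or one of the three. Thus $U$ is spanned by the indicators of three disjoint nonempty sets $C_1,C_2,C_3\subseteq\{1,\dots,q\}$. Put $n=q+1$, and let $C_0$ be the complement of their union in $\{0,1,\dots,q\}$.

Let $B$ be the $n\times q$ matrix which adjoins a zero as coordinate 0 and then subtracts the mean of the $n$ coordinates. Then $B^TB=I-J/n=(I+J)^{-1}$. Hence $B(I+J)B^T$ is the orthogonal projector $I_n-J_n/n$, where the subscript indicates the order. With $\xi_i=\omega_i^{1/2}Bx_i$, (A.5) becomes

$$I_n=P+\sum_{i=8}^{q+4}\xi_i\xi_i^T,\qquad P=J_n/n+\sum_{i=1}^7\xi_i\xi_i^T. \tag{A.6}$$

The column space of $P$ consists of the vectors that are constant on each $C_l$, so $P$ has rank 4. The ranks of the summands in the first equation of (A.6) thus add up to $n$. By Cochran's theorem, these summands are mutually orthogonal projectors. In particular, the $\xi_i$ with $i\ge8$ are orthonormal and orthogonal to the column space of $P$. Also, $P_{hh}=1/|C_l|$ for $h\in C_l$.

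For $i\ge8$, the entries of $\xi_i$ take exactly two values. Hence $\xi_i(h)^2=\gamma_i\xi_i(h)+\eta_i$ for some constants $\gamma_i,\eta_i$, and summing over $h$ gives $\eta_i=1/n$. The diagonal of (A.6) now reads

$$\frac4n-\frac1{|C_l|}=\sum_{i\ge8}\gamma_i\xi_i(h),\qquad h\in C_l.$$

As vectors indexed by $h$, the left side lies in the column space of $P$ and the right side is orthogonal to it. Both therefore vanish. So $|C_l|=n/4$ for each $l$, and every $\gamma_i=0$. It follows that the $n-4$ vectors $n^{1/2}\xi_i$, $i\ge8$, have entries $\pm1$.

Adjoin to them the four rows of the Sylvester Hadamard matrix of order 4, with its columns repeated over $C_0,\dots,C_3$. The result is a Hadamard matrix of order $n$ with a closed quadruple. Thus $q+1$ is a closed order.

Conversely, if $w=q+1$ is a closed order, then $t^*=1-1/w$, and (a) gives $N(q,t)\le q+4$. Finally, suppose $w=q+2$ is a closed order. Again $t^*=1-1/w$, and (a) gives $N(q,t)\le q+5$. The odd number $q+1$ is not a closed order, so $N(q,t)=q+5$. □
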